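# A Short Proof of the Extreme Point Theorem for Linear Nash-Stackelberg Problems with Unique Responses

Claude

*Autonomous unpublished manuscript*

TECHNICAL REPORT

## Abstract

Yang and Bialas state that, under a uniqueness assumption, every bounded linear multidivisional multilevel programming problem has a Nash-Stackelberg equilibrium solution at an extreme point. Their argument applies the assumption both to whole levels and to single divisions. With the assumption understood in that way, the theorem is proved here from one geometric lemma and Brouwer's fixed point theorem, for any number of levels and divisions. If uniqueness is required only of whole levels, the statement is false: a problem may have no solution, or a unique solution that is not an extreme point. That weaker assumption suffices precisely for the hierarchies with one division at every level above the bottom.

**Keywords:** multilevel programming, Nash-Stackelberg equilibrium, extreme points, faces of polytopes, fixed points

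## 1 Introduction

In a linear *multidivisional multilevel programming problem*, decision makers called *divisions* jointly select a point of a polytope $S$. Each controls a block of coordinates and has a linear objective. The divisions are grouped into levels that act from the top down, and those at one level play a Nash game while anticipating the reactions below them. The main result of Yang and Bialas [12, Theorem 6] is that some extreme point of $S$ is an equilibrium solution.

Their hypothesis [12, Assumption 1] allows a group of divisions at most one equilibrium response to each value of its parameters. It is used in two ways:

- **For levels.** Each level has at most one equilibrium response to the decisions above it [12, Section 4.3].
- **For divisions.** The proof of [12, Corollary 2] applies the assumption to the one-person game of a single division. There it says that the division has at most one best response to the decisions beside and above it.

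This paper proves the theorem under these two uses of the assumption. The first is not needed at the top level, and the second is not needed at the bottom. Under the first use alone the theorem is false, so no proof of that reading can be given. Sections 2 and 5 provide counterexamples and identify the hierarchies for which it remains true.

The extreme point property originates in two-level linear programming (see Bialas and Karwan [3]). For one division per level, it is attributed in [12] to Wen [11]. Related geometric results are given by Benson [1] and, for quasiconcave bilevel problems with unique reactions, by Calvete *et al.* [5]. Pang and Fukushima [10] showed that a game with two leaders and a common follower need not have an equilibrium.

The only earlier argument for the general theorem known to the author is that of [12]. It decomposes the response sets into polytopes, takes convex hulls and projections, and invokes an intersection theorem of Freund [6] that rests on Kakutani's theorem. The proof below shows, along a single line segment, that unique best responses form a union of faces of $S$. This one fact supplies both the extreme point and the continuity needed for Brouwer's theorem. The whole proof is in Section 4 and uses no result of [12].

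## 2 Example one

Two divisions at the top level control $s$ and $t$, and one division below them controls $y$. Let

$$S=\{(y,s,t) : 0\le s\le 1,\ \ 0\le t\le 1,\ \ |s-t|\le y\le 1\}.$$

The bottom division maximizes $-y$, so its unique response is $y=|s-t|$. The division controlling $s$ maximizes $y$, and the division controlling $t$ maximizes $-y$.

At an equilibrium, the division controlling $t$ must choose $t=s$, which gives $y=0$. The other top division could then raise $y$ to $\max\{t,1-t\}\ge 1/2$. Hence there is no equilibrium solution, although each level has at most one equilibrium response.

This is a linear variant of the example of Pang and Fukushima [10] (see also [7, Section 3.1]). Uniqueness for divisions fails at $t=1/2$, where $s=0$ and $s=1$ are both best responses.

## 3 A Statement of the Problem

### 3.1 Notation

Let $S\subset\mathbb R^N$ be a nonempty polytope. The levels are numbered from $1$ (bottom) to $L$ (top), and Level $k$ has $n_k\ge1$ divisions. Write $x=(x^1,\dots,x^L)$ and $x^k=(x^k_1,\dots,x^k_{n_k})$. Division $i$ at Level $k$ controls the vector $x^k_i$ and maximizes the linear function $c^k_ix$. Let $x^k_{-i}$ denote $x^k$ with its $i$-th block deleted, and define

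$$p_k(x)\equiv(x^k,\dots,x^L),\qquad q^k_i(x)\equiv(x^k_{-i},x^{k+1},\dots,x^L),\qquad p_{L+1}(x)\equiv0 .$$

Thus $q^k_i(x)$ lists the decisions that the division takes as given.

**Definition 1** *Given $T\subseteq S$, a linear map $q$ and a linear objective $c$, a point $w\in T$* **beats** *a point $x\in T$ if $q(w)=q(x)$ and $cw>cx$. The set of unbeaten points of $T$ is denoted by $BR(T,q,c)$.*

Starting from $S^1\equiv S$, define for $k=1,\dots,L$

$$BR^k_i\equiv BR(S^k,q^k_i,c^k_i),\qquad S^{k+1}\equiv\bigcap_{i=1}^{n_k}BR^k_i .$$

The set $BR^k_i$ consists of the **best responses** of the division. The set $S^{k+1}$, written $\Psi^k(S^k)$ in [12], consists of the **Nash equilibrium responses** of Level $k$. The elements of $S^{L+1}$ are the **Nash-Stackelberg equilibrium solutions**.

### 3.2 The uniqueness assumptions

At Level $k$, the two uses of [12, Assumption 1] are:

- $(\mathrm A_k)$ *For the level:* $p_{k+1}$ is one-to-one on $S^{k+1}$.
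- $(\mathrm B_k)$ *For its divisions:* $q^k_i$ is one-to-one on $BR^k_i$ for every $i$.

Neither condition asserts that a response exists. When $n_k=1$, the two conditions are identical.

## 4 Equilibrium Solutions under Unique Responses

Call $T\subseteq S$ **facial** if it is a union of faces of $S$. Since $S$ has finitely many faces, a facial set is compact. The following two elementary facts will be used.

**(F)** *A set $T\subseteq S$ is facial if and only if it contains $y$ and $z$ whenever $y,z\in S$ and the open segment $(y,z)$ meets $T$.*

Necessity follows from the definition of a face. For sufficiency, each $x\in T$ lies in the relative interior of some face, and every other point $y$ of that face is an endpoint of a segment $(y,z)$ through $x$. In particular, intersections of facial sets are facial.

**(C)** *If a linear map $p$ sends a compact set $T\subseteq S$ one-to-one onto $p(S)$, then the map taking $x\in S$ to the point of $T$ with the same value of $p$ is continuous.*

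This holds because a continuous bijection from a compact set has a continuous inverse.

The only other tool is Brouwer's theorem [4]: *a continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point.*

### 4.1 Properties of best response sets

**Lemma 1** *Let $T$ be facial, and let $q$ and $c$ be linear. Suppose that a continuous map $\rho:S\to T$ fixes every point of $T$ and satisfies $q\circ\rho=q$. If $q$ is one-to-one on $B\equiv BR(T,q,c)$, then $B$ is facial, and there is a continuous map $\beta:S\to B$ with $q\circ\beta=q$.*

PROOF. For $x\in S$, the set $\{w\in T: q(w)=q(x)\}$ is compact and contains $\rho(x)$. So $c$ has a maximizer $\beta(x)$ on it, which is unique by hypothesis. Once $B$ is known to be facial, (C) shows that $\beta$ is continuous.

To verify (F), let $x\in B\cap(y,z)$ with $y,z\in S$. Since $T$ is facial, $[y,z]\subseteq T$. Let $u$ be the point nearest to $y$ in the closure of $B\cap[x,y]$.

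(a) **[$u\in B$]** Otherwise $u\ne x$ and some $w\in T$ beats $u$. For $0<\varepsilon<1$, the points

$$\rho\big((1-\varepsilon)w+\varepsilon x\big)\qquad\text{and}\qquad(1-\varepsilon)u+\varepsilon x$$

lie in $T$ and have the same value of $q$. They tend to $w$ and $u$ as $\varepsilon\to0$, so the first beats the second for all small $\varepsilon$. Thus $B$ contains no point of $[x,u]$ near $u$. By the choice of $u$, it contains no point of $[x,y]$ beyond $u$. This contradicts the fact that $u$ is in the closure of $B\cap[x,y]$.

(b) **[$u=y$]** Otherwise choose $u_n\in(u,y)$ with $u_n\to u$. Since $u_n\notin B$, it is beaten by $w_n\equiv\beta(u_n)$. Pass to a subsequence, and renumber, so that all $w_n$ lie in one face $F\subseteq T$ of $S$ and converge to some $w\in F$. Then $q(w)=q(u)$ and $cw\ge cu$. By (a) and uniqueness, $w=u$, so $u\in F$.

Write $u=\lambda u_1+(1-\lambda)z$ with $0<\lambda<1$. Since $F$ is a face containing $u$, it contains $z$. Hence $\lambda w_1+(1-\lambda)z$ lies in $F\subseteq T$. This point beats $u$, contradicting (a).

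Therefore $y\in B$, and by symmetry $z\in B$. ■

The limit in (b) is the familiar step from Berge's maximum theorem [2], and the final convex combination is the device of Bialas and Karwan [3]. That device needs convexity, which $T$ may lack. Uniqueness restores it by forcing the improving points into a face that contains $u$.

### 4.2 Existence of equilibrium responses

**Theorem 1** *Suppose that $(\mathrm A_k)$ holds for $1\le k<L$ and $(\mathrm B_k)$ holds for $1<k\le L$. Then, for $k=1,\dots,L$, the set $S^{k+1}$ is facial and $p_{k+1}(S^{k+1})=p_{k+1}(S)$.*

PROOF. The proof is by induction on $k$. It suffices to show that each $BR^k_i$ is facial and that, for each $a\in S$, the set $S^{k+1}$ meets the nonempty polytope

$$K\equiv\{x\in S: p_{k+1}(x)=p_{k+1}(a)\}.$$

*Level one.* Here $S^1=S$ is convex. If $w$ beats $y$, then $\lambda w+(1-\lambda)z$ beats $\lambda y+(1-\lambda)z$ for all $z\in S$ and $0<\lambda<1$. By (F), each $BR^1_i$ is facial.

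Let $d_i$ be the block of $c^1_i$ that multiplies $x^1_i$. A deviation by Division $i$ changes only $x^1_i$, so it changes $c^1_ix$ and $\sum_j d_jx^1_j$ by the same amount. Any maximizer of this sum over $K$ therefore lies in $S^2$.

*Level $k>1$.* By induction and $(\mathrm A_{k-1})$, the set $S^k$ is facial and $p_k$ maps it one-to-one onto $p_k(S)$. By (C), there is a continuous map $\rho:S\to S^k$ that fixes every point of $S^k$ and preserves $p_k$. It therefore preserves each $q^k_i$. By $(\mathrm B_k)$ and Lemma 1, each $BR^k_i$ is facial, and there are continuous maps $\beta_i:S\to BR^k_i$ with $q^k_i\circ\beta_i=q^k_i$.

Each $\beta_i$ maps the convex set $K$ into itself, and hence so does their average. Brouwer's theorem gives $x\in K$ with

$$x=\frac1{n_k}\sum_{j=1}^{n_k}\beta_j(x).\tag{1}$$

For $j\ne i$, the point $\beta_j(x)$ agrees with $x$ in the block $x^k_i$. By (1), so does $\beta_i(x)$. Since $\beta_i$ also preserves $q^k_i$, it follows that $p_k(\beta_i(x))=p_k(x)$ for every $i$.

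The points $\beta_i(x)$ all lie in $S^k$, where $p_k$ is one-to-one, so they coincide. By (1) they equal $x$. Hence $x\in\bigcap_iBR^k_i=S^{k+1}$. ■

At Level one, the face argument is that of [3] and [12, Theorem 1], and the sum is a potential in the sense of Monderer and Shapley [8] (see [7] for potentials with shared constraints). The use of Brouwer's theorem to find equilibria goes back to Nash [9]. The average (1) handles directly the single-valued case of the intersection problem treated by Freund [6].

### 4.3 Extreme point solutions

**Theorem 2** *Suppose that $(\mathrm A_k)$ holds for $1\le k<L$ and $(\mathrm B_k)$ holds for $1<k\le L$. Then the Nash-Stackelberg equilibrium solutions form a nonempty union of faces of the polytope $S$. In particular, one of them is an extreme point of $S$.*

PROOF. By Theorem 1 with $k=L$, the set $S^{L+1}$ is facial and nonempty. Every nonempty face of a polytope contains an extreme point of that polytope. ■

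This proves [12, Theorem 6] with its assumption applied to levels and to divisions.

## 5 The Role of the Uniqueness Assumptions

### 5.1 Example one revisited

Example one satisfies $(\mathrm A_1)$ and $(\mathrm A_2)$, and yet $S^3=\emptyset$. Two steps of the argument in [12] fail for it:

1. Part (c) of the proof of [12, Theorem 5] takes the best responses of a division to form a convex set. At $t=1/2$, the optimal values of $s$ form the set $\{0,1\}$.
2. The proof of [12, Theorem 3] identifies the equilibria over a union of polytopes with the union of the equilibria over the pieces. Here $S^2$ consists of two triangles. The point $(y,s,t)=(0,1,1)$ is an equilibrium over the triangle with $s\ge t$, but not over $S^2$.

### 5.2 Example two

The extreme point conclusion can fail even when every level has *exactly* one equilibrium response. Let two top divisions control $s$ and $t$, and let one bottom division control $(y_1,y_2)$. The polytope $S$ is given by

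$$-1\le s,t\le1,\qquad 1\le y_1,y_2\le2,\qquad y_1\ge|s+t|,\qquad y_2\ge|s-t| .$$

(Translating $s$ and $t$ by $1$ makes all variables nonnegative, as in [12].)

The bottom division maximizes $-y_1-y_2$. Its unique response is $y_1=\max\{1,|s+t|\}$ and $y_2=\max\{1,|s-t|\}$. One of $|s+t|$ and $|s-t|$ equals $|s|+|t|$, and the other is at most $1$. Hence, on $S^2$,

$$y_1-y_2=\operatorname{sgn}(st)\,\max\{0,\ |s|+|t|-1\}.$$

Let the division controlling $s$ maximize $y_2-y_1$, and let the division controlling $t$ maximize $y_1-y_2$. Then:

- The only best response to $t\neq0$ is $s=-\operatorname{sgn}t$.
- The only best response to $s\ne0$ is $t=\operatorname{sgn}s$.
- For either division, every choice is a best response to $0$.

If either coordinate of an equilibrium were nonzero, both would be, and $t=\operatorname{sgn}s=-\operatorname{sgn}t$ would follow. This is impossible. The unique solution is therefore $(y_1,y_2,s,t)=(1,1,0,0)$. It is the midpoint of the feasible points $(1,1,\pm1,0)$, so it is not an extreme point.

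In this example the optimal choices of each top division always form an interval. Thus $(\mathrm B_k)$ cannot be replaced in Theorem 2 by convexity of the sets of optimal choices.

**Corollary 1** *Fix $L$ and $n_1,\dots,n_L$. The conditions $(\mathrm A_1),\dots,(\mathrm A_L)$ alone guarantee an extreme point solution for every bounded linear problem with these numbers of divisions if and only if $n_k=1$ for all $k\ge2$.*

PROOF. If $n_k=1$ for all $k\ge2$, then $(\mathrm B_k)$ is $(\mathrm A_k)$ for those $k$, and Theorem 2 applies.

Suppose instead that $n_k\ge2$ for some $k\ge2$. Place the bottom division of Example two at Level one and its two top divisions at Level $k$. Give every remaining division a separate variable in $[0,1]$, which it maximizes. The feasible set is the product of the polytope of Example two and a cube.

Every level has exactly one response to each feasible choice above it: the added divisions choose $1$, and the original three act as before. The unique solution is again the midpoint of two distinct feasible points. ■

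## 6 Conclusions

For bounded linear problems, an extreme point Nash-Stackelberg equilibrium solution exists whenever each level below the top has at most one equilibrium response and each division above the bottom has at most one best response. The proof carries one property up the hierarchy, namely that the response sets are unions of faces of $S$.

Uniqueness for levels alone is enough for one-level games, for multilevel linear programs, and for any chain of single divisions above a bottom level of arbitrary size. For every other hierarchy it is insufficient.
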